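# Stochastic convex programs: nearly tight dimension-free sample bounds for stationary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an uncertain convex problem is solved from $N$ random scenarios, one would like to know in advance how large $N$ must be. For uncertain constraints, Calafiore and Campi gave an answer in which the problem enters only through its number $n$ of variables. Less is known when the objective is an expected cost and the solution must satisfy the optimality condition of the true problem to within $\epsilon$.

We consider convex costs whose gradients have variance at most one, and whose expectation has an $H$-Lipschitz gradient and a minimizer of norm at most $R$. Let $\kappa=HR\ge1$. We give a method that reaches gradient norm $\epsilon$, with probability $3/4$, from $O(\epsilon^{-2}\ln(\kappa/\epsilon))$ scenarios in any dimension. Our main result is a nearly matching converse. For small $\epsilon$ and $n\ge\kappa\ge\epsilon^{-C}$, with $C$ a universal constant, every method needs $\Omega(\epsilon^{-2}\ln\kappa/\ln(\epsilon^{-1}\ln\kappa))$ scenarios. This holds even if the method knows each sampled cost function everywhere and has unlimited computing power. The two bounds determine the dimension-free sample size up to a factor of the order of its own logarithm.

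## 1. Introduction

A stochastic convex program is a problem of the form

$$\mathrm{SP}:\quad \min_{x\in\mathbb R^n}F(x),\qquad F(x)=E_P[f(x,\delta)],\tag{1}$$

where $\delta\in\Delta$ is an instance parameter and $f(\cdot,\delta)$ is convex for every $\delta$. The function $f$ is known. The probability $P$ is accessible only through independent samples, or scenarios, $\delta^{(1)},\dots,\delta^{(N)}$.

A candidate solution can be judged by its excess cost $F(x)-\min F$ or by its residual $\|\nabla F(x)\|$. The residual measures the violation of the optimality condition. When (1) is a Lagrangian dual, for example, it is the violation of the primal constraints. This paper studies the number of scenarios needed to make it small.

### 1.1. Known sample bounds

For a convex program with uncertain *constraints*, Calafiore and Campi [5] showed that the solution of the sampled program violates a new constraint with average probability at most $n/(N+1)$. The sharp tail bound is in [6]. No scale or regularity constant appears in these results. Expected costs are set aside in [5, Section 2.1.5] as a different kind of problem.

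For expected costs, the excess cost is well understood. If the costs are Lipschitz and the domain is bounded, a sample of order $\epsilon^{-2}$ suffices, whatever the dimension and the smoothness [14].

The residual is harder to control. Building on the recursive regularization of Allen-Zhu [1], Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth [9] proved that $O(\epsilon^{-2}\ln^3(\kappa/\epsilon))$ scenarios suffice in any dimension. Here $\kappa$ is the condition number of Definition 1 below. They also showed that one logarithm is unavoidable for methods that see only noisy local information. For methods that see the sampled functions themselves, their lower bound is $\Omega(\epsilon^{-2})$, which leaves the role of $\kappa$ open.

For nonsmooth costs, Tian and Royset [16] showed that sampled subdifferentials need not converge uniformly, even in the plane. Areces, Duchi and Sommers [2, 3] have studied how to find stationary points in spite of this. For recent work on the residual in stochastic variational inequalities, see [12].

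### 1.2. The cost of each new length scale

We address the following question:

> *If the dimension is unrestricted, how many scenarios are needed to satisfy the optimality condition of a smooth convex program to within $\epsilon$?*

For the class in Definition 1, with $\epsilon$ small and $\kappa\ge\epsilon^{-C}$, the answer is $\epsilon^{-2}\ln\kappa$ up to a factor $\ln(\epsilon^{-1}\ln\kappa)$. A problem with condition number $\kappa$ has about $\ln\kappa$ length scales. Roughly speaking, a fresh batch of $\epsilon^{-2}$ scenarios for each scale is sufficient, and it is close to necessary.

The lower bound uses a cascade of uncertain linear equations, each at a finer scale than the previous one. A solution that is computed from the samples and approximately satisfies a *new* equation must violate many of the *sampled* equations. We arrange that a violated sample carries no information about the finer scales at that solution. Each scale therefore uses up part of the sample.

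The underlying correlation between an accurate estimate and its data is the fingerprinting phenomenon, see [8] and, for convex optimization, [4]. Removing identified samples one round after another is the strategy of Hardt and Ullman [10] and of Steinke and Ullman [15] in adaptive data analysis. Their adversary reacts to answers as they are given. Here the whole cascade must be written in advance into a smooth convex function, and the method can inspect all its branches before answering. The construction in Section 3 is designed to withstand this inspection.

The upper bound applies the recursive gradient estimator of [13] to proximal maps of sampled programs, with a geometrically decreasing proximal parameter. Its key is an energy inequality which shows that the errors made at different scales do not accumulate.

Section 2 states the two results, and Sections 3 and 4 prove them. Section 5 treats constraints, monotone maps and nonsmooth costs. Section 6 concludes.

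## 2. Sample size for stationary solutions

All norms are Euclidean, or the induced matrix norms. All functions and methods are assumed measurable. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

**Definition 1 (Problem class).** The pair $(f,P)$ belongs to $\mathcal C(n,H,R)$ if:

1. $f(\cdot,\delta)$ is convex and differentiable on $\mathbb R^n$ for every $\delta$, and $F$ is finite;
2. $E_P\nabla f(x,\delta)=\nabla F(x)$ and $E_P\|\nabla f(x,\delta)-\nabla F(x)\|^2\le1$ for every $x$;
3. $\nabla F$ is $H$-Lipschitz, and $F$ has a minimizer of norm at most $R$.

We call $\kappa=HR$ the condition number and assume $\kappa\ge1$. □

The unit variance is a normalization. Replacing $f(x,\delta)$ by $\lambda f(x/\lambda,\delta)$ shows that $H$ and $R$ matter only through their product.

**Definition 2 (Sampled method).** A sampled method maps $\delta^{(1)},\dots,\delta^{(N)}$ and an independent random seed to a point $\hat x_N$. It may depend in any way on $f$, $H$ and $R$.

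We let $N^*(\epsilon,\kappa,n)$ be the least $N$ with the following property. For every $f$, some method achieves $\|\nabla F(\hat x_N)\|\le\epsilon$ with probability at least $3/4$ under every $P$ such that $(f,P)\in\mathcal C(n,H,R)$. □

Our main result is the following lower bound.

**Theorem 1.** *There are $c,C>0$ such that the following holds. Let $0<\epsilon\le c$, let $m\ge1$ be an integer, and suppose that*

$$\min\{n,\kappa\}\ge(m/\epsilon)^{Cm}.$$

*Then there is a function $f$ such that, for every sampled method with*

$$N\le c\,m/\epsilon^2,$$

*there is a $P$ with $(f,P)\in\mathcal C(n,H,R)$ under which $\|\nabla F(\hat x_N)\|>\epsilon$ with probability at least $0.99$.*

*In these problems every $f(\cdot,\delta)$ has an $H$-Lipschitz gradient, and $\|\nabla f(x,\delta)-\nabla F(x)\|\le1$ for all $x$ and $\delta$.* □

We next describe a method that nearly attains this bound. Split the scenarios into independent batches of size $B$, and let $F_k$ be the average of $f(\cdot,\delta)$ over batch $k=0,1,\dots$. For $s>0$ put

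$$G_k(x,s)=\frac{x-y}{s},\qquad y=\arg\min_{y'}\Big\{F_k(y')+\frac{\|y'-x\|^2}{2s}\Big\}.\tag{2}$$

Evaluating $G_k$ amounts to solving one strongly convex sampled program.

**Definition 3 (Recursive proximal method).** Let

$$s_k=(4/5)^kR\sqrt B,\qquad K=\Big\lceil\frac{\ln(\kappa\sqrt B)}{\ln(5/4)}\Big\rceil .$$

Start from $x_0=0$ and $v_0=G_0(x_0,s_0)$, and set

$$x_{k+1}=x_k-s_kv_k,\qquad v_{k+1}=v_k+G_{k+1}(x_{k+1},s_{k+1})-G_{k+1}(x_k,s_k).\tag{3}$$

The output is $x_K$, which depends on $N=KB$ scenarios. □

**Theorem 2.** *For every $(f,P)\in\mathcal C(n,H,R)$ and every batch size $B$,*

$$E\|\nabla F(x_K)\|^2\le 144/B.\qquad\square$$

The two theorems combine as follows.

**Corollary 1.** *There are $c,C>0$ such that, for $0<\epsilon\le c$ and $n\ge\kappa\ge\epsilon^{-C}$,*

$$\frac{c\,\ln\kappa}{\epsilon^2\,\ln(\epsilon^{-1}\ln\kappa)}\ \le\ N^*(\epsilon,\kappa,n)\ \le\ \frac{C\ln\kappa}{\epsilon^2}.\tag{4}$$

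*Proof.* For the upper bound, take $B=\lceil576/\epsilon^2\rceil$ in Theorem 2 and apply the Markov inequality.

For the lower bound, let $L=\ln\kappa$, let $C'\ge1$ be the exponent constant of Theorem 1, and take $m=\lfloor L/(C'\ln(L/\epsilon))\rfloor$. If $C$ is large enough, then $1\le m\le L$. Hence $(m/\epsilon)^{C'm}\le e^L=\kappa$, and Theorem 1 applies. □

### 2.1. Discussion of the results

*2.1.1. Cost versus residual.* Under the assumptions of [14], a nearly optimal cost can be reached with a sample size that ignores both $n$ and $H$. Theorem 1 excludes such a guarantee for the residual. At a fixed small accuracy, the required number of scenarios grows almost like $\ln\min\{n,\kappa\}$, or faster.

*2.1.2. What the method is allowed to do.* Theorem 1 is not an oracle lower bound. The method may reuse scenarios, solve any number of sampled programs exactly, and perturb or discard scenarios as it likes.

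*2.1.3. Relation to constraint sampling.* Let $\Omega_\delta$ be nonempty closed convex sets and $f(x,\delta)=\operatorname{dist}(x,\Omega_\delta)$. Then $F$ has a subgradient at $x$ whose norm is at most $P\{x\notin\Omega_\delta\}$. In this case the bound of [5] on the violation probability is also a bound on the residual. Section 5.2 gives a bound of the same type, depending only on $n$ and $N$, for general Lipschitz costs.

## 3. Technical preliminaries and proof of Theorem 1

### 3.1. The cost function

Fix an integer $m\ge1$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is a small universal constant. At the end, $\alpha$ will be a constant multiple of $\epsilon$. Put

$$M=\frac m\alpha,\quad \gamma=\frac{\alpha}{2\sqrt m},\quad T=M^2,\quad w=M^{-4},\quad d=\lceil M^{30}\rceil,\quad J=2md,\quad h=\frac{w}{2\sqrt d}.$$

We use repeatedly that $M\ge1/\alpha_0$ is large, that $\alpha\ge1/M$, and that $\gamma\ge1/(2M)$.

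*A penalty for one equation.* Fix a smooth, odd, nondecreasing function $\theta:\mathbb R\to[-\pi/2,\pi/2]$ with $\theta(t)=\pi/2$ for $t\ge1$. The function $\psi(t)=\int_0^t\sin\theta(t')\,dt'$ is convex, and $0\le\psi(t)\le t\sin\theta(t)$.

Let $\zeta:\mathbb R^d\to[0,1]$ be a smooth radial function that equals $1$ for $\|u\|\le T$ and $0$ for $\|u\|\ge2T$. We choose it so that $\|\nabla\zeta\|\le C/T$ and $\|\nabla^2\zeta\|\le C/T^2$.

For $u,z\in\mathbb R^d$ with $\|z\|\le2$, we penalize the equation $z^Tu=\alpha$ by

$$\ell(u,z)=w\,\psi(t(u,z))\,\zeta(u),\qquad t(u,z)=\frac{z^Tu-\alpha}{w}.$$

On the support of $\zeta$ we have $w\psi(t)\le5T|\sin\theta(t)|$. Differentiating in $u$ therefore gives

$$0\le\ell\le5T,\qquad \|\nabla\ell\|\le C|\sin\theta(t)|,\qquad -\frac CT I\preceq\nabla^2\ell\preceq\frac Cw I.\tag{5}$$

*Shifted grids.* We use the shifting device of [11]. For $j=1,\dots,J$, grid $j$ consists of the open cubes cut out of $\mathbb R^d$ by the hyperplanes on which some coordinate lies in $jh/J+h\mathbb Z$. Each cube has diameter $w/2$.

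Let $\chi:\mathbb R\to[0,1]$ be smooth and $h$-periodic. We require $\chi=0$ within distance $h/(8J)$ of $h\mathbb Z$, and $\chi=1$ at distance at least $h/(4J)$ from $h\mathbb Z$. We also require $|\chi'|\le CJ/h$ and $|\chi''|\le C(J/h)^2$.

Let $\chi_j(u)$ be the product of $\chi(a-jh/J)$ over the $d$ coordinates $a$ of $u$. A given coordinate produces a factor below one for at most one $j$. Hence

$$\text{for each }u,\quad \chi_j(u)=1\ \text{ for all but at most $d$ values of }j.\tag{6}$$

*The tree.* The nodes of the tree are the words $\nu=(j_1,\dots,j_k)$ in $\{1,\dots,J\}$ of length $|\nu|=k\le m-1$. The decision vector has one block $x_\nu\in\mathbb R^d$ for each node, so its dimension is at most $dJ^m\le M^{Cm}$. We write

$$u_\nu=\rho^{-|\nu|}x_\nu,$$

where the scale ratio $\rho$ is chosen in Lemma 1.

A *key* of the node $(j_1,\dots,j_k)$ is a list $\mathsf k=(j_1,Q_1;\dots;j_k,Q_k)$, in which $Q_i$ is a cube of grid $j_i$ that meets the closed ball of radius $2T$. The root has the empty key. There are finitely many keys.

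The point $x$ *selects* this key at $\nu$ if, for each $i$, the variable $u$ of the ancestor of $\nu$ at depth $i-1$ lies in $Q_i$. At most one key is selected at each node.

An instance parameter is a list $\delta=(z_{\mathsf k})$ of vectors in $\mathbb R^d$ of norm at most $2$, one for each key. Let $z_\nu$ be the vector of the key selected at $\nu$, or zero if no key is selected. Define weights by

$$W_{\mathrm{root}}=1,\qquad W_{(\nu,j)}=W_\nu\;\zeta(u_\nu)\,\chi_j(u_\nu)\,\cos\theta(t(u_\nu,z_\nu)),\tag{7}$$

and set

$$f(x,\delta)=\sum_\nu\rho^{|\nu|}J^{-|\nu|/2}\Big[\frac\gamma2\|u_\nu\|^2+W_\nu\,\ell(u_\nu,z_\nu)\Big].\tag{8}$$

Thus, once the equation at a node is violated by $w$ or more, all penalties below that node are switched off.

A *path* is a sequence $\nu_0,\dots,\nu_{m-1}$ of nodes from the root to a leaf. For any numbers $q_\nu$,

$$\sum_\nu J^{-|\nu|}q_\nu=\text{the average over all paths of }\sum_{k=0}^{m-1}q_{\nu_k}.\tag{9}$$

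**Lemma 1.** *Let $\rho=M^{-C_1}$, with $C_1$ a sufficiently large universal constant. Then:*

1. *Each $f(\cdot,\delta)$ is smooth and convex, and its Hessian has norm at most $M^{Cm}$.*
2. *$\nabla f(x,\delta)$ is within $\alpha/100$ of the vector with blocks $J^{-|\nu|/2}[\gamma u_\nu+W_\nu\nabla\ell(u_\nu,z_\nu)]$.*
3. *$\nabla f(x,\delta)$ is within a universal constant $C_0\ge1$ of the vector with blocks $J^{-|\nu|/2}\gamma u_\nu$.*
4. *For every $P$, the function $F$ has a minimizer of norm at most $M$.*

*Proof.* If $x$ selects a key at $\nu$, all nearby points select the same key. If it selects none, then the variable of some ancestor lies on the relevant grid hyperplanes or outside the closed ball of radius $2T$. In that case $W_\nu$ vanishes near $x$. Hence each term of (8) is smooth.

Where a key is selected, $W_\nu$ is a product of at most $m(d+2)$ factors with values in $[0,1]$. The first and second $u$-derivatives of each factor are bounded by a fixed power of $M$. So there is $\Lambda=M^C$, independent of $\rho$, which bounds $1/\gamma$, $\ell$, and the norms of the first and second $u$-derivatives of $\ell$ and $W_\nu$.

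Let $a_\nu=\rho^{|\nu|}J^{-|\nu|/2}$, and write $\pi\prec\nu$ if $\pi$ is a proper ancestor of $\nu$. For $\rho J\le1/2$,

$$\sum_{\nu\succ\pi}a_\nu\le2\rho J\,a_\pi.\tag{10}$$

Take a direction $p=(p_\nu)$ in the $u$-variables, and let $b_\nu^2=\sum_{\pi\prec\nu}\|p_\pi\|^2$. The weight $W_\nu$ depends only on the variables of the proper ancestors of $\nu$. By (5) and $C/T\le\gamma/2$, the second derivative along $p$ of the bracket in (8) is at least

$$\frac\gamma2\|p_\nu\|^2-2\Lambda^2\|p_\nu\|b_\nu-\Lambda^2b_\nu^2\ \ge\ \frac\gamma4\|p_\nu\|^2-5\Lambda^5b_\nu^2.$$

Multiply by $a_\nu$ and sum. By (10), the result is at least $(\gamma/4-10\rho J\Lambda^5)\sum_\nu a_\nu\|p_\nu\|^2$, which is nonnegative for large $C_1$. The same derivative bounds show that the second derivative of (8) is at most $M^C\|p\|^2$. Returning to the $x$-variables multiplies this bound by at most $\rho^{-2m}$. This proves part 1.

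The gradient in $x_\pi$ equals the block in part 2 plus a remainder that comes from differentiating $W_\nu$ for $\nu\succ\pi$. By (10), this remainder has norm at most $J^{-|\pi|/2}\,2\rho J\Lambda^2$. All the remainders together have norm at most $2\rho J\Lambda^2\sqrt m\le\alpha/100$. This proves part 2.

Along a path, write $W_k$ and $\theta_k$ for the weight and the value of $\theta$ at $\nu_k$. By (7), $W_k^2\sin^2\theta_k\le W_k^2-W_{k+1}^2$, where we put $W_m=0$. Hence $\sum_kW_k^2\sin^2\theta_k\le1$. Together with (5), (9) and part 2, this gives part 3.

Finally, $\ell(0,z)\le\alpha$ gives $F(0)\le1$, and $a_\nu\ge\rho^{2|\nu|}$ gives $F(x)\ge\gamma\|x\|^2/2$. So a minimizer exists, and its squared norm is at most $2/\gamma\le4M\le M^2$. □

### 3.2. The probabilities

Fix a unit vector $e\in\mathbb R^d$. Let $U=(U_{\mathsf k})$ be a list of orthogonal $d\times d$ matrices, one for each key. A scenario with law $P_U$ is generated as follows.

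Draw $\xi$ uniformly from the unit sphere of $e^\perp$, and let $v=\alpha e+\xi$. Declare the empty key *open*. Declare a key $(\mathsf k;j,Q)$ open if $\mathsf k$ is open and $Q$ contains a point $u$ with $|u^TU_{\mathsf k}v-\alpha|<w$. Set

$$z_{\mathsf k}=U_{\mathsf k}v\ \text{ if $\mathsf k$ is open},\qquad z_{\mathsf k}=0\ \text{ otherwise}.$$

Suppose that $x$ selects at $\nu$ a key that is not open. At the first prefix of this key that is not open, the cosine in (7) vanishes, so $W_\nu=0$. Consequently $f(\cdot,\delta)$ is the same function as it would be if $z_{\mathsf k}=U_{\mathsf k}v$ for all keys. We use this when computing expectations.

Fix $U$, a point $x$ and a path. Write $u_k=u_{\nu_k}$ and

$$\Gamma_k=\gamma u_k+E_{P_U}\big[W_{\nu_k}\nabla\ell(u_k,z_{\nu_k})\big].$$

Call the path *clear* if $\chi_j(u_k)=1$ whenever $\nu_{k+1}=(\nu_k,j)$. The next lemma says that a small gradient along a clear path forces all its mean equations to hold accurately.

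**Lemma 2.** *Suppose that a path is clear and $\sum_k\|\Gamma_k\|^2<\alpha^2/16$. Then $x$ selects a key $\mathsf k_k$ at each node $\nu_k$ of the path. With $\mu_k=U_{\mathsf k_k}e$, we have*

$$\|u_k\|\le T\ \text{ and }\ |u_k^T\mu_k-1|<w/\alpha\ \text{ for all }k,\qquad \sum_k\|u_k\|^2\le9m.$$

*Proof.* If $\|u_k\|>T$, then $\|\Gamma_k\|\ge\gamma T-C>1$, which is excluded. Thus $\zeta(u_k)=1$ and $\nabla\zeta(u_k)=0$ for all $k$. Since the path is clear, a key is selected at each of its nodes. Put

$$t_k=\frac{\alpha(u_k^T\mu_k-1)}{w},\qquad \omega_k=\prod_{i<k}\cos\theta(t_i),\qquad g_k=\gamma u_k+\alpha\,\omega_k\sin\theta(t_k)\,\mu_k .$$

For a random scenario, $t(u_k,U_{\mathsf k_k}v)-t_k=u_k^TU_{\mathsf k_k}\xi/w$. Its mean absolute value is at most $T/(w\sqrt{d-1})\le2M^{-9}$.

The vector $W_{\nu_k}\nabla\ell$ is $U_{\mathsf k_k}v$ times a product of at most $m$ factors of the form $\cos\theta(t)$ or $\sin\theta(t)$. These factors are bounded by one and are $C$-Lipschitz in $t$. The mean of $U_{\mathsf k_k}v$ is $\alpha\mu_k$. Hence $\|\Gamma_k-g_k\|\le CM^{-8}$, and $(\sum_k\|g_k\|^2)^{1/2}<3\alpha/8$. Since $\gamma\sqrt m=\alpha/2$, it follows that

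$$\sum_k\|g_k-\gamma\mu_k\|^2<\alpha^2 .$$

Now $g_k-\gamma\mu_k$ is the sum of $\gamma(u_k-\mu_k)$ and $\alpha\omega_k\sin\theta(t_k)\mu_k$. These two vectors have a nonnegative inner product, because $t_k\sin\theta(t_k)\ge0$. Moreover $\sum_k\omega_k^2\sin^2\theta(t_k)=1-\omega_m^2$. Therefore

$$\gamma^2\sum_k\|u_k-\mu_k\|^2+\alpha^2(1-\omega_m^2)<\alpha^2 .$$

This forces $\omega_m>0$, so $|t_k|<1$ for every $k$. It also gives $\sum_k\|u_k-\mu_k\|^2<4m$, and the last claim follows from the triangle inequality. □

### 3.3. Solving an equation uses up scenarios

Let $N\le M^2$. Generate the scenarios from independent vectors $\xi_1,\dots,\xi_N$, and put $v_i=\alpha e+\xi_i$. Let $\mathcal E$ be the event that $|\xi_i^T\xi_j|\le M^{-10}$ for all $i\ne j$. By the Chebyshev inequality, $\mathcal E$ fails with probability at most $N^2M^{20}/(d-1)\le2M^{-6}$.

On $\mathcal E$, the Gram matrix of the $\xi_i$ is within $M^{-8}$ of the identity. The Gram matrix of the $v_i$ dominates that of the $\xi_i$, so it is at least $I/2$.

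For a key $\mathsf k$, let $I_{\mathsf k}$ be the set of sampled scenarios for which $\mathsf k$ is open. Let $\Pi_{\mathsf k}$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in I_{\mathsf k}\}$. Call $u\in\mathbb R^d$ *regular for $\mathsf k$* if

$$|u^TU_{\mathsf k}(e-\Pi_{\mathsf k}e)|\le M^{-6}\|u\|.\tag{11}$$

In words, $u$ is nearly orthogonal to the part of $U_{\mathsf k}e$ that the sample does not reveal.

**Lemma 3.** *Assume that $\mathcal E$ holds. Let $u$ be regular for $\mathsf k$, with $\|u\|\le T$ and $|u^TU_{\mathsf k}e-1|<w/\alpha$. Then the set*

$$S=\{i\in I_{\mathsf k}:\ |u^TU_{\mathsf k}v_i-\alpha|\ge2w\}$$

*satisfies $|S|\,\|u\|^2\ge1/(8\alpha^2)$.*

*Proof.* Put $y=U_{\mathsf k}^Tu$, $a=|I_{\mathsf k}|$ and $b=\alpha(1+a\alpha^2)^{-1}\sum_{i\in I_{\mathsf k}}v_i$. Then

$$(1+a\alpha^2)(e-b)=e-\alpha\sum_{i\in I_{\mathsf k}}\xi_i.\tag{12}$$

For $j\in I_{\mathsf k}$, the inner product of $v_j$ with the right-hand side is $-\alpha\sum_{i\in I_{\mathsf k},\,i\ne j}\xi_i^T\xi_j$. Hence $|v_j^T(e-b)|\le M^{-8}$. The lower bound on the Gram matrix gives

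$$\|\Pi_{\mathsf k}e-b\|=\|\Pi_{\mathsf k}(e-b)\|\le\sqrt{2N}\,M^{-8}\le2M^{-7}.$$

With (11) and $\|y\|\le M^2$, we obtain $|y^T(e-b)|\le2M^{-4}$. By (12),

$$\alpha\sum_{i\in I_{\mathsf k}}y^T\xi_i\ \ge\ y^Te-4M^{-2}\ \ge\ 1-5M^{-2}.$$

For $i\in I_{\mathsf k}\setminus S$ we have $|y^T\xi_i|\le|y^Tv_i-\alpha|+\alpha|y^Te-1|\le3w$. These terms contribute at most $3M^{-2}$ to the left-hand side. Consequently

$$\frac12\le\alpha\,y^T\sum_{i\in S}\xi_i\le\alpha\|u\|\sqrt{2|S|}.\qquad\square$$

It remains to show that a sampled method can hardly avoid regularity. From now on, let the $U_{\mathsf k}$ be independent and uniformly distributed on the orthogonal group. They are also independent of the $\xi_i$ and of the seed.

**Lemma 4.** *Fix a sampled method and a node $\nu$. With probability at least $1-2M^{-18}$, either $\hat x_N$ selects no key at $\nu$, or its block $u_\nu$ is regular for the selected key.*

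*Proof.* Let $\mathcal G$ be the $\sigma$-algebra generated by the $\xi_i$, the scenarios and the seed. Fix a key $\mathsf k$.

First condition on the $\xi_i$, the seed, and all matrices other than $U_{\mathsf k}$. This determines $I_{\mathsf k}$, because whether $\mathsf k$ is open depends only on the matrices of its proper prefixes. The matrix $U_{\mathsf k}$ is still uniform.

Next condition also on the vectors $U_{\mathsf k}v_i$ for $i\in I_{\mathsf k}$. All the scenarios are now determined. Indeed, for $i\notin I_{\mathsf k}$, neither $\mathsf k$ nor any of its extensions is open, so $U_{\mathsf k}v_i$ is never used. The conditioning $\sigma$-algebra therefore contains $\mathcal G$.

Under this conditioning, $U_{\mathsf k}(e-\Pi_{\mathsf k}e)$ is uniform on a sphere of radius at most one, centered at the origin of a subspace of dimension at least $d-N$. The block $u_\nu$ is $\mathcal G$-measurable. By the Chebyshev inequality, the conditional probability given $\mathcal G$ that it violates (11) is at most $M^{12}/(d-N)\le2M^{-18}$.

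The events that $\hat x_N$ selects the various keys at $\nu$ are disjoint and belong to $\mathcal G$. Integrating over each of them and summing proves the lemma. No union bound over keys is needed. □

### 3.4. Proof of Theorem 1

Let $N<m/(72\alpha^2)$, so that $N\le M^2$. Fix a method and take $x=\hat x_N$. Call a path *regular* if the conclusion of Lemma 4 holds at each of its nodes.

The expected fraction of paths that are not regular is at most $2mM^{-18}$. Hence, with probability at least $0.99$, the event $\mathcal E$ holds and at least three quarters of the paths are regular. By (6), a fraction at least $1-md/J=1/2$ of the paths is clear. On this event, at least one quarter of the paths are both clear and regular.

We claim that every such path satisfies

$$\sum_k\|\Gamma_k\|^2\ge\alpha^2/16.\tag{13}$$

Suppose not. By Lemma 2, Lemma 3 applies at every node of the path. It gives sets $S_k\subseteq I_{\mathsf k_k}$ with $|S_k|\ge1/(8\alpha^2\|u_k\|^2)$.

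These sets are disjoint. To see this, let $i\in S_k$ with $k<m-1$. The last cube of $\mathsf k_{k+1}$ contains $u_k$ and has diameter $w/2$, and $\|v_i\|\le2$. Hence $|u^TU_{\mathsf k_k}v_i-\alpha|\ge w$ throughout this cube. No later key on the path is therefore open for scenario $i$.

By the Cauchy–Schwarz inequality and Lemma 2,

$$N\ge\sum_k|S_k|\ge\frac1{8\alpha^2}\,\frac{m^2}{\sum_k\|u_k\|^2}\ge\frac{m}{72\alpha^2}.$$

This contradiction proves (13).

By (9), (13) and part 2 of Lemma 1, with probability at least $0.99$,

$$\|\nabla F(\hat x_N)\|\ge\frac\alpha8-\frac\alpha{100}>\frac\alpha{10}.$$

This probability includes the choice of $U$, so the same statement holds for at least one fixed $U$.

Finally, divide $f$ by $2C_0$ and take $\alpha=20C_0\epsilon$. By part 3 of Lemma 1, $\|\nabla f-\nabla F\|\le1$. The dimension and the condition number are at most $M^{Cm}\le(m/\epsilon)^{Cm}$. Adding variables on which $f$ does not depend, and rescaling as after Definition 1, places the problem in $\mathcal C(n,H,R)$. □

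## 4. Proof of Theorem 2

Let $\tau=B^{-1/2}$ and $q=4/5$. Let $\bar G(x,s)$ be the map (2) formed with $F$ in place of $F_k$.

**Lemma 5.** *For fixed $x$ and $s>0$,*

$$E\|G_k(x,s)-\bar G(x,s)\|^2\le\tau^2,\qquad \|\bar G(0,s)\|\le R/s.$$

*Proof.* Let $y$ and $p$ be the minimizers in (2) for $F_k$ and $F$. Then $x-y=s\nabla F_k(y)$ and $x-p=s\nabla F(p)$. Monotonicity of $\nabla F_k$ gives

$$\|y-p\|^2\le s\,(y-p)^T(\nabla F(p)-\nabla F_k(p)).$$

Hence $\|G_k(x,s)-\bar G(x,s)\|\le\|\nabla F_k(p)-\nabla F(p)\|$. Since $p$ is not random, the first claim follows.

For $x=0$ and a minimizer $x^*$ of norm at most $R$, monotonicity gives $p^T(p-x^*)\le0$. Hence $\|p\|\le R$. □

For the analysis, continue (3) until $v_K$ is defined. Introduce one further batch, independent of all the others. Let $G'$ be its map (2), and put

$$g_k=G'(x_k,s_k),\qquad a_k=g_{k+1}-g_k.$$

The same extra batch is used for every $k$. All second moments below are finite, by induction from Lemma 5 and the Lipschitz continuity of $\bar G(\cdot,s)$.

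*The energy inequality.* The vector $g_k$ is the gradient of the extra batch average at $y_k=x_k-s_kg_k$. Therefore $a_k^T(y_{k+1}-y_k)\ge0$. By (3),

$$y_{k+1}-y_k=s_k\big(-v_k+(1-q)g_k-qa_k\big).$$

It follows that

$$2a_k^Tv_k\le(1-q)\big(\|g_{k+1}\|^2-\|g_k\|^2\big)-(1+q)\|a_k\|^2.\tag{14}$$

The vectors $x_k$, $x_{k+1}$ and $v_k$ depend only on batches $0,\dots,k$. Given these batches, $v_{k+1}-v_k$ has the same law as $a_k$. Hence

$$E\|v_{k+1}\|^2-E\|v_k\|^2=2E[a_k^Tv_k]+E\|a_k\|^2.$$

Insert (14) and sum over $k<K$. Write $D=\sum_{k<K}E\|a_k\|^2$, and note that $v_0$ and $g_0$ have the same law. We obtain

$$E\|v_K\|^2+qD\le q\,E\|g_0\|^2+(1-q)\,E\|g_K\|^2.\tag{15}$$

*The estimation error.* Let $r_k$ be the mean of $g_k$ over the extra batch. The conditional mean of $v_{k+1}-v_k$ given batches $0,\dots,k$ is $r_{k+1}-r_k$. Thus $v_k-r_k$ is a martingale. By Lemma 5,

$$E\|v_K-r_K\|^2\le\tau^2+D,\qquad E\|g_K-r_K\|^2\le\tau^2.$$

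Using (15) and $2(1-q)/q=1/2$, we find

$$E\|g_K\|^2\le E\|r_K\|^2+\tau^2\le2E\|v_K\|^2+2D+3\tau^2\le2E\|g_0\|^2+\tfrac12E\|g_K\|^2+3\tau^2 .$$

*Conclusion.* Since $R/s_0=\tau$, Lemma 5 gives $E\|g_0\|^2\le4\tau^2$. Hence $E\|g_K\|^2\le22\tau^2$. One more use of Lemma 5 gives

$$\big(E\|\bar G(x_K,s_K)\|^2\big)^{1/2}\le6\tau.\tag{16}$$

Finally, $\bar G=\bar G(x_K,s_K)$ is the gradient of $F$ at $x_K-s_K\bar G$, and $Hs_K\le1$. Therefore $\|\nabla F(x_K)\|\le2\|\bar G\|$, which proves the theorem. □

## 5. Extensions

### 5.1. Problems with constraints and monotone maps

Up to (16), the preceding proof uses convexity only through monotonicity. It therefore extends to constrained programs and convex–concave saddle problems.

Let $\mathcal X$ be closed and convex, with normal cone $\mathcal N_{\mathcal X}$. Let $A(\cdot,\delta):\mathbb R^n\to\mathbb R^n$ be continuous and monotone. Assume that its mean $\bar A$ is $H$-Lipschitz and that $E_P\|A(x,\delta)-\bar A(x)\|^2\le1$ for all $x$. Assume also that $0\in\bar A(x^*)+\mathcal N_{\mathcal X}(x^*)$ for some $x^*$ with $\|x^*\|\le R$.

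Let $A_k$ be the average of $A(\cdot,\delta)$ over batch $k$. In (2), now take $y$ to be the unique solution of

$$x-y-sA_k(y)\in\mathcal N_{\mathcal X}(y).$$

Run (3), and let $\hat x$ be the projection of $x_K-s_KA_K(x_K)$ onto $\mathcal X$.

**Theorem 3.** *Under these assumptions, $\hat x$ uses $(K+1)B$ scenarios and satisfies*

$$E\,\operatorname{dist}\big(0,\bar A(\hat x)+\mathcal N_{\mathcal X}(\hat x)\big)^2\le 27^2/B.$$

*Proof.* Lemma 5 and the derivation of (16) hold with $A_k+\mathcal N_{\mathcal X}$ in place of $\nabla F_k$.

Write $s=s_K$, $\bar G=\bar G(x_K,s)$ and $\eta=A_K(x_K)-\bar A(x_K)$. Since $x_K$ is independent of batch $K$, we have $E\|\eta\|^2\le\tau^2$.

The point $p=x_K-s\bar G$ is the projection of $x_K-s\bar A(p)$ onto $\mathcal X$. Projections are nonexpansive and $Hs\le1$, so $\|\hat x-p\|\le s(\|\eta\|+\|\bar G\|)$. Hence $\|\hat x-x_K\|\le s(\|\eta\|+2\|\bar G\|)$.

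The vector $(x_K-\hat x)/s-A_K(x_K)$ lies in $\mathcal N_{\mathcal X}(\hat x)$. The distance in the statement is therefore at most

$$(1/s+H)\|\hat x-x_K\|+\|\eta\|\le3\|\eta\|+4\|\bar G\|.$$

Now apply (16). □

### 5.2. Problems with a nonsmooth cost

Let $\mathcal X$ be compact and convex, let every $f(\cdot,\delta)$ be convex and $1$-Lipschitz on $\mathbb R^n$, and let $F$ be finite. The residual is now

$$r(x)=\operatorname{dist}\big(0,\partial F(x)+\mathcal N_{\mathcal X}(x)\big).$$

The lower bound carries over to this class.

**Corollary 2.** *Let $0<\epsilon\le c$ and $n\ge\epsilon^{-C}$. In the worst case over this class, achieving $r(\hat x_N)\le\epsilon$ with probability $3/4$ requires*

$$N\ge\frac{c\,\ln n}{\epsilon^2\,\ln(\epsilon^{-1}\ln n)}.$$

*Proof.* Restrict (8) to the ellipsoid $\mathcal X$ on which the vector with blocks $J^{-|\nu|/2}\gamma u_\nu$ has norm at most $C_0+1$. By Lemma 1, $\|\nabla f\|\le2C_0+1$ on $\mathcal X$.

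The blocks of a normal vector at a boundary point are nonnegative multiples of the $u_\nu$. Hence $r\ge(C_0+1)-C_0=1$ on the boundary. In the interior, $r=\|\nabla F\|$, and Section 3.4 applies.

Divide $f$ by $2C_0+1$ and extend it from $\mathcal X$ by $\min_{y\in\mathcal X}\{f(y,\delta)+\|x-y\|\}$. Fix any extra variables at zero, and choose $m$ as in Corollary 1 with $L=\ln n$. □

In the other direction, a sample size that depends only on $n$ and $\epsilon$ is available, as in [5]. We use a random linear tilt of the sampled objective. Its use for stationarity, together with a reduction to the smooth case, is due to [3], and the density calculation goes back to objective perturbation [7]. We include a short leave-one-out analysis to complete the picture.

**Theorem 4.** *Under the assumptions of this subsection, let $b$ be independent of the scenarios and Gaussian, with mean zero and covariance $\sigma^2I$, where $\sigma=2n^{-1/4}N^{-1/2}$. Let $\hat x_N$ minimize $N^{-1}\sum_if(x,\delta^{(i)})-b^Tx$ over $\mathcal X$. Then*

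$$E[r(\hat x_N)]\le\frac{4n^{1/4}}{\sqrt N}+\frac{4n}{N}.$$

*Proof.* Since $r\le1$, we may assume $N\ge n$, so that $N\sigma\ge2$.

First suppose that the functions $f_i=f(\cdot,\delta^{(i)})$ are smooth, and replace the constraint by a smooth, strongly convex penalty $g$. Put $\Phi=g+N^{-1}\sum_if_i$. Condition on the scenarios and fix $i$. For $t\ge-1/N$, the minimizer of $\Phi(x)+tf_i(x)-b^Tx$ has density

$$p_t=\varphi(\nabla\Phi+t\nabla f_i)\,\det(\nabla^2\Phi+t\nabla^2f_i),$$

where $\varphi$ is the density of $b$.

Let $\hat x$ be the minimizer for $t=0$, so that $\nabla\Phi(\hat x)=b$, and put $Z=-b^T\nabla f_i(\hat x)/\sigma$. The determinant is nondecreasing in $t$. Hence

$$1=E[p_\sigma(\hat x)/p_0(\hat x)]\ge E[\exp(Z-1/2)].$$

As $Z_+\le\exp(Z-1)$, this gives $E[Z_+]\le\exp(-1/2)$.

Let $\lambda_i=N^{-1}\operatorname{tr}[(\nabla^2\Phi)^{-1}\nabla^2f_i]$, evaluated at $\hat x$. These numbers are nonnegative and sum to at most $n$. They play the role of the support constraints of [5]. For $0\preceq Y\preceq I$ we have $\det(I-Y)\ge1-\operatorname{tr}Y$. Therefore

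$$\Big(1-\frac{p_{-1/N}(\hat x)}{p_0(\hat x)}\Big)_+\le\frac{Z_+}{N\sigma}+\frac1{2(N\sigma)^2}+\lambda_i .$$

Taking expectations, the total variation distance between $p_0$ and $p_{-1/N}$, averaged over $i$, is at most $1/(N\sigma)+n/N$.

Let $y(x)$ be the unit vector along $\nabla(g+F)(x)$, or zero if this gradient vanishes. Then

$$\|\nabla(g+F)(\hat x)\|=y(\hat x)^Tb+\frac1N\sum_iy(\hat x)^T\nabla(F-f_i)(\hat x).$$

The $i$-th summand takes values in $[-2,2]$. It has mean zero if $\hat x$ is replaced by the minimizer for $t=-1/N$, which is independent of $\delta^{(i)}$. Hence

$$E\|\nabla(g+F)(\hat x)\|\le\sigma\sqrt n+\frac4{N\sigma}+\frac{4n}N=\frac{4n^{1/4}}{\sqrt N}+\frac{4n}N.$$

In the general case, $\hat x_N$ is almost surely unique, since the conjugate of the constrained sampled objective is differentiable almost everywhere. Mollify $f$ at radius $1/j$, and call its expectation $F^j$. Let $g^j$ be $\|x\|^2/j$ plus the mollification of $j\operatorname{dist}(x,\mathcal X)$ at radius $j^{-2}$.

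The corresponding minimizers $\hat x^j$ form a bounded sequence. Each of its cluster points lies in $\mathcal X$ and solves the tilted problem, so $\hat x^j\to\hat x_N$ almost surely.

We have $g^j\ge0$, $g^j\to0$ on $\mathcal X$, and $F^j\to F$ uniformly. Passing to the limit in the subgradient inequality shows that every cluster point of $\nabla(g^j+F^j)(\hat x^j)$ lies in $\partial F(\hat x_N)+\mathcal N_{\mathcal X}(\hat x_N)$. Fatou's lemma completes the proof. □

## 6. Conclusions

We have studied smooth stochastic convex programs with bounded gradient variance. For small $\epsilon$ and $n\ge\kappa\ge\epsilon^{-C}$, the number of scenarios needed to satisfy the true optimality condition to within $\epsilon$ is $\epsilon^{-2}\ln\kappa$, up to a factor $\ln(\epsilon^{-1}\ln\kappa)$. The dependence on conditioning is thus a limit on the information in the sample, and no amount of computation removes it. A sequence of strongly convex sampled programs attains the upper bound.

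Two gaps remain. We have not determined the logarithmic factor between the two sides of (4). We have also not determined the dependence on $n$ for nonsmooth Lipschitz costs, which at a fixed small accuracy lies between $\ln n/\ln\ln n$ and $n$.
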